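\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Boosted second-order convex splitting with exact line search:
a sharp time step for acceleration and a conjugate gradient limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The boosted convex splitting algorithm of Shen, Shang and Sun follows each BDF2/Adams--Bashforth step for a gradient flow by a line search. This paper asks what the time step $\delta t$ controls when that search is exact. For a quadratic energy and the Richardson preconditioner, the iteration has a conservation law, which leads to a sharp transition. Let $L$ be the norm of the Hessian and $\kappa$ its condition number, and treat the whole energy implicitly. In the worst case, halving the energy error takes $\Theta(\sqrt\kappa)$ iterations for each fixed $\delta t<8/(3L)$, and $\Theta(\kappa)$ iterations for each fixed $\delta t>8/(3L)$. The first order is optimal among Krylov methods and is attained without knowledge of $\kappa$. With restarts, the acceleration carries over to nondegenerate local minimizers of nonconvex energies. As $\delta t\to0$, the iterates for a quadratic energy converge to those of the conjugate gradient method, each visited twice. We also identify this limit for general smooth strongly convex energies and determine which preconditioners produce conjugate gradients.
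\end{abstract}

\paragraph{MSC codes.} 65K10, 65F10, 65F08, 90C25, 90C26.

\section{Introduction}
Let $X$ be a finite-dimensional Hilbert space. The subject of this paper is the problem
\begin{equation}
\min_{u\in X}E(u)=H(u)+F(u),
\end{equation}
in which $H$ is convex, $F$ may be nonconvex, and both are continuously differentiable. The difference of convex functions algorithm (DCA) treats $H$ implicitly and $f=\nabla F$ explicitly. Its boosted version \cite{AFV} adds a line search along the step just computed, extending an idea of Fukushima and Mine \cite{FM}. The recent worst-case analysis in \cite{AKT} shows that boosting gains a constant factor. An exact search does not change this picture. For the simplest splitting it gives steepest descent, which needs order $\kappa$ iterations on a quadratic with condition number $\kappa$ \cite{Akaike}.

Shen, Shang and Sun \cite{SSS} replace the DCA step by a second-order implicit--explicit discretization \cite{ARW} of the gradient flow of $E$. Its residual is
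\[
\mathcal R_n(y)=\frac{2}{3\delta t}(3y-4u^n+u^{n-1})+\nabla H(y)+2f(u^n)-f(u^{n-1}).
\]
Starting from $u^{-1}=u^0$, they compute
\begin{equation}\label{eq:scheme}
\mathcal R_n(y^n)+M(y^n-\hat u^n)=0,\qquad d^n=y^n-u^n,\qquad u^{n+1}=y^n+\lambda_nd^n .
\end{equation}
The self-adjoint operator $M\succeq0$ encodes a preconditioner, and $\hat u^n=u^n+\chi(u^n-u^{n-1})$. The choices $\chi=0$ and $\chi=\frac13$ are called FlowBBAp and FlowBBApe. For Armijo steps $\lambda_n$ below a fixed cap, they establish global convergence and Kurdyka--\L ojasiewicz rates. These rates do not show whether the second-order direction can improve the dependence on $\kappa$.

Here the line search is exact:
\begin{equation}\label{eq:search}
\lambda_n=\min\{\lambda\ge-1:\ \langle\nabla E(y^n+\lambda d^n),d^n\rangle\ge0\}.
\end{equation}
This is well defined when $E$ has bounded sublevel sets. For convex $E$ it minimizes the energy on the ray $u^n+\mathbb R_+d^n$. For quadratic $E$ and a descent direction it is the interpolation step of \cite[Remark 1]{SSS}, taken without truncation. An exact search ignores the length of $d^n$, so $\delta t$ no longer sets how far the iterate moves. \emph{What does the time step control then, and what does the algorithm become as $\delta t\to0$?}

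The contributions are as follows. First, for quadratic energies and the Richardson preconditioner, which is the one used in the least squares experiment of \cite{SSS}, we find a conservation law (Lemma~\ref{lem:law}). Second, we deduce that the time step decides whether the algorithm is accelerated. Below an explicit critical value it has the optimal order $\sqrt\kappa$, and above that value it has the order $\kappa$ of steepest descent (Theorems~\ref{thm:fast} and~\ref{thm:slow}). Corollary~\ref{cor:local} transfers the acceleration to nonconvex energies, and Theorem~\ref{thm:small} gives an accelerated linear rate without restarts for small time steps. Third, we show that as $\delta t\to0$ the iterates of \eqref{eq:scheme} converge to those of a nonlinear conjugate gradient method (Theorem~\ref{thm:limit}). Proposition~\ref{prop:cg} says exactly when this limit is the method of Hestenes and Stiefel \cite{HS}.

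With the Richardson preconditioner, the algorithm is a heavy-ball method in which the ratio of momentum to step size is fixed. The closest results we know tune these two coefficients separately. Polyak's choice \cite{Polyak} uses both ends of the spectrum, and the adaptive choice in \cite{GTD} uses the optimal value. Minimizing over both coefficients reproduces conjugate gradients \cite{MC,BK}. In the present algorithm the direction is formed with fixed coefficients and the search is one-dimensional. We know of no earlier acceleration result for it.

Section~\ref{sec:alg} states the algorithm and proves the conservation law. Section~\ref{sec:rates} contains the complexity analysis. Section~\ref{sec:limit} treats general preconditioners and the limit $\delta t\to0$, and Section~\ref{sec:end} lists what remains open.

\section{Algorithm and conservation law}\label{sec:alg}
\subsection{Preliminaries}
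We write $p^n=u^n-u^{n-1}$ and $g^n=\nabla E(u^n)$. Most of the analysis concerns the following model, in which the minimizer has been moved to the origin.

\begin{assumption}\label{as:q}
$E(u)=\frac12\langle Au,u\rangle$, where $A$ is self-adjoint and $0\prec\mu I\preceq A\preceq LI$.
\end{assumption}

Thus $L$ refers to $\nabla E$, whereas in \cite{SSS} it refers to $f$. We put
\[
\kappa=L/\mu,\qquad e_n=E(u^n),\qquad b_n=\langle Ap^n,p^n\rangle,
\]
and use freely the bounds
\[
\mu\|u^n\|^2\le2e_n\le\|g^n\|^2/\mu,\qquad \mu\|p^n\|^2\le b_n,\qquad \|Ap^n\|^2\le Lb_n .
\]

The conjugate gradient method moves from $x^k$ to the minimizer $x^{k+1}$ of $E$ on $x^k+\mathbb R_+z^k$, where
\begin{equation}\label{eq:cg}
z^0=-\nabla E(x^0),\qquad z^k=-\nabla E(x^k)+\frac{\|\nabla E(x^k)\|^2}{\|\nabla E(x^{k-1})\|^2}\,z^{k-1}.
\end{equation}
Its Chebyshev bound is attained \cite{Greenbaum}. In particular, for every $N$ and $0<\mu<L$ there are a space $X$, an operator $A$ as in Assumption~\ref{as:q}, and $u^0\ne0$ such that
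\begin{equation}\label{eq:krylov}
E(v)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2N}E(u^0)
\quad\text{for all }v\in u^0+\operatorname{span}\{Au^0,\dots,A^Nu^0\}.
\end{equation}

\subsection{The algorithm and its energy identities}
In Sections~\ref{sec:alg} and~\ref{sec:rates} the explicit part is $F(u)=-\frac s2\|u\|^2$ with $s\ge0$. This is the usual convex splitting \cite{Eyre}. It is available whenever $\nabla^2E$ is bounded below, as for the graph Ginzburg--Landau energy. For convex $E$ one may take $s=0$.

\begin{algo}[FlowBBAp with one Richardson sweep and exact line search]\label{alg}
Choose $u^0$, $\delta t>0$ and $m\ge0$, and set $u^{-1}=u^0$. For $n=0,1,\dots$:
\begin{enumerate}
\item If $g^n=0$, stop.
\item Set $y^n=u^n-(\frac2{\delta t}+m)^{-1}\mathcal R_n(u^n)$ and $d^n=y^n-u^n$.
\item Take $\lambda_n$ from \eqref{eq:search} and set $u^{n+1}=y^n+\lambda_nd^n$.
\end{enumerate}
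\end{algo}

For quadratic $H$ and $m\ge\|\nabla^2H\|$, this is \eqref{eq:scheme} with $\chi=0$ and $M=mI-\nabla^2H$. Define
\begin{equation}
c=\frac2{3\delta t}+s,\qquad r=\frac Lc .
\end{equation}
Then $\mathcal R_n(u^n)=g^n-cp^n$. If $\langle g^n,p^n\rangle=0$ and $g^n\neq0$, the vector $cp^n-g^n$ is a descent direction. Since $p^0=0$, induction gives
\begin{equation}\label{eq:hb}
p^{n+1}=\alpha_n(cp^n-g^n),\qquad\alpha_n>0,\qquad\langle g^{n+1},p^{n+1}\rangle=0 .
\end{equation}
The iterates do not depend on $m$, and $1+\lambda_n=(\frac2{\delta t}+m)\alpha_n$. On any finite run, therefore, all $\lambda_n$ are positive, as in \cite{SSS}, once $m$ is large.

If the algorithm stops, we keep the sequence constant. Upper bounds for $e_N$ are then trivial, so in proving them we assume $g^0,\dots,g^N\ne0$.

\begin{proposition}\label{prop:decay}
Under Assumption~\ref{as:q}, for every $\delta t>0$,
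\begin{equation}\label{eq:decay}
b_{n+1}=\alpha_n\|g^n\|^2=2(e_n-e_{n+1}),\qquad e_{n+2}\le\Big(1+\frac\mu{c+L}\Big)^{-1}e_n .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:hb}, $b_{n+1}=\langle g^{n+1}-g^n,p^{n+1}\rangle=\alpha_n\|g^n\|^2$. Expanding $E$ about $u^{n+1}$ gives $e_n=e_{n+1}+\frac12b_{n+1}$. With $\|v\|_A^2=\langle Av,v\rangle$, it follows that
\[
\|g^n\|^2=\sqrt{b_{n+1}}\,\|cp^n-g^n\|_A\le\sqrt{b_{n+1}}\,\big(c\sqrt{b_n}+\sqrt L\|g^n\|\big).
\]
Young's inequality yields $\|g^n\|^2\le(c+L)(b_n+b_{n+1})$. Hence
$2\mu e_{n+2}\le\|g^{n+1}\|^2\le2(c+L)(e_n-e_{n+2})$.
\end{proof}

The momentum coefficient in \eqref{eq:hb} is $c\alpha_n$. The next lemma shows that the product of all past momentum coefficients can be read off from the initial gradient and the last two iterates.

\begin{lemma}[Conservation law]\label{lem:law}
Under Assumption~\ref{as:q}, the quantity
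\[
\Phi_n=\langle g^n,g^{n-1}\rangle+c\,b_n
\]
satisfies $\Phi_0=\|g^0\|^2$ and $\Phi_{n+1}=c\alpha_n\Phi_n$. In particular, $\Phi_n>0$.
\end{lemma}
\begin{proof}
The vector $g^{n+1}=g^n+Ap^{n+1}$ is orthogonal to $cp^n-g^n$, and $g^n$ is orthogonal to $p^n$. Since $A$ is self-adjoint and $Ap^n=g^n-g^{n-1}$,
\[
\langle g^{n+1},g^n\rangle=c\langle g^{n+1},p^n\rangle=c\langle p^{n+1},Ap^n\rangle
=c\alpha_n\big(cb_n-\|g^n\|^2+\langle g^n,g^{n-1}\rangle\big).
\]
Now add $cb_{n+1}=c\alpha_n\|g^n\|^2$.
\end{proof}

\begin{remark}
One can also write $\Phi_n=\|\frac12(g^n+g^{n-1})\|^2+\langle A(cI-\frac14A)p^n,p^n\rangle$. This form in $(u^n,u^{n-1})$ is positive definite exactly when $\|A\|<4c$, which is the origin of the critical time step.
\end{remark}

We introduce the weighted variables
\[
w_n=1/\Phi_n,\qquad P^n=cw_np^n,\qquad\omega_n=w_n\|g^n\|^2,\qquad\omega_{-1}=0 .
\]
Note that $P^0=0$ and $\omega_0=1$.

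\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as:q}, for $n\ge0$,
\begin{gather}
P^n=-\sum_{j<n}w_jg^j,\qquad\|P^n\|^2=\sum_{j<n}w_j\omega_j,\qquad\omega_{n-1}=cw_nb_n,\label{eq:P}\\
|\omega_n+\omega_{n-1}-1|\le\sqrt{r\,\omega_n\omega_{n-1}},\label{eq:one}\\
|\omega_{n+1}-\omega_{n-1}|\le r\,\omega_n .\label{eq:two}
\end{gather}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:law} says that $c\alpha_nw_{n+1}=w_n$. So \eqref{eq:hb} becomes $P^{n+1}=P^n-w_ng^n$, and the two terms on the right are orthogonal. Moreover, $cw_{n+1}b_{n+1}=w_n\|g^n\|^2$ by \eqref{eq:decay}. This proves \eqref{eq:P}.

The relation $w_n\Phi_n=1$ now reads
\[
\omega_n+\omega_{n-1}-1=w_n\langle g^n,Ap^n\rangle=c^{-1}\langle g^n,AP^n\rangle .
\]
The middle term has modulus at most $w_n\|g^n\|\sqrt{Lb_n}$, which gives \eqref{eq:one}. Subtracting two consecutive relations, we obtain
\[
c(\omega_{n+1}-\omega_{n-1})=cw_{n+1}\|Ap^{n+1}\|^2-w_n\langle Ag^n,g^n\rangle .
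\]
This is a difference of two numbers in $[0,L\omega_n]$, and \eqref{eq:two} follows.
\end{proof}

\section{The complexity of the boosted second-order scheme}\label{sec:rates}
\subsection{Convergence analysis below the critical time step}
In this subsection $r<4$, and
\[
\Omega=\frac4{4-r},\qquad\gamma=\frac1{12\Omega}=\frac{4-r}{48}.
\]

\begin{lemma}\label{lem:bounds}
Under Assumption~\ref{as:q} with $r<4$, we have $\omega_n\le\Omega$ for $n\ge0$ and $\Phi_n\le c(4b_n+2b_{n-1})$ for $n\ge1$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:one} is at most $\omega_{n-1}+\frac r4\omega_n$, so $\omega_n\le\Omega$. It is also at most $\omega_n+\omega_{n-1}$, so $\omega_n+\omega_{n-1}\ge\frac12$.

If $\omega_{n-1}\ge\frac14$, then $\Phi_n=cb_n/\omega_{n-1}\le4cb_n$. Otherwise $n\ge2$ and $\omega_{n-1}<\omega_{n-2}$, which by \eqref{eq:P} means $\|g^{n-1}\|^2<cb_{n-1}$. Since $L<4c$,
\[
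\Phi_n=\|g^{n-1}\|^2+\langle g^{n-1},Ap^n\rangle+cb_n
\le\big(\|g^{n-1}\|+\sqrt{cb_n}\big)^2\le2c(b_{n-1}+b_n).\qedhere
\]
\end{proof}

The proof of the next theorem uses that each gradient is orthogonal to a weighted sum of the earlier ones. This device goes back to Nemirovski and Yudin \cite{NY}, who enforce the orthogonality by a multidimensional search. Here the weights are produced by the iteration itself and controlled by Lemma~\ref{lem:law}. Put
\[
S_N=\sum_{n=0}^Nw_n,\qquad\bar u^N=\frac1{S_N}\sum_{n=0}^Nw_nu^n .
\]
An analogous average for conjugate gradients appears in \cite{HS}.

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{as:q} hold with $r<4$. For every $N\ge1$ with $g^N\ne0$:
\begin{itemize}
\item[\rm(i)] $\displaystyle\|\nabla E(\bar u^N)\|^2\le\frac{c}{\gamma N^2}\,(e_0-e_N)$;
\item[\rm(ii)] $\displaystyle e_N\le\Big(\frac c{\gamma\mu N^2}\Big)^{\gamma}e_0$.
\end{itemize}
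\end{theorem}
\begin{proof}
Lemma~\ref{lem:bounds} and \eqref{eq:decay} give $\sum_{n=1}^N\Phi_n\le12c(e_0-e_N)$. By the Cauchy--Schwarz inequality and \eqref{eq:P},
\begin{equation}\label{eq:S}
S_N\ge\frac{N^2}{12c(e_0-e_N)},\qquad\|P^{N+1}\|^2\le\Omega S_N .
\end{equation}
Since $\nabla E(\bar u^N)=-P^{N+1}/S_N$, this proves (i).

For (ii), put $T_N=\sum_{n=0}^Nw_ne_n$, so that $T_N\ge e_NS_N$. We write $u^N=u^n+\sum_{j=n+1}^Np^j$ and use \eqref{eq:P} together with $\langle P^j,p^j\rangle=\Phi_j\|P^j\|^2/c$. This gives
\begin{align*}
-\langle P^{N+1},u^N\rangle=\sum_{n=0}^Nw_n\langle g^n,u^N\rangle
&=2T_N-\sum_{j=1}^N\langle P^j,p^j\rangle\\
&=2T_N-\sum_{n=0}^{N-1}w_n\,\frac{\omega_n}c\sum_{j=n+1}^N\Phi_j .
\end{align*}
In the inner sum we use $\omega_n\Phi_{n+1}=cb_{n+1}$ for the first term and Lemma~\ref{lem:bounds} for the others:
\[
\frac{\omega_n}c\sum_{j=n+1}^N\Phi_j\le(1+2\Omega)b_{n+1}+6\Omega\sum_{j=n+2}^Nb_j\le\frac{e_n-e_N}\gamma .
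\]
On the other hand, by \eqref{eq:S},
\[
-\langle P^{N+1},u^N\rangle\le\sqrt{2\Omega S_Ne_N/\mu}\le e_NS_N+\frac\Omega{2\mu}\le T_N+\frac\Omega{2\mu}.
\]
Therefore $T_N-\gamma^{-1}(T_N-e_NS_N)\le\Omega/(2\mu)$. The same argument applies with any $n\le N$ in place of $N$. With $a=1/(12\mu)$, we obtain
\begin{equation}\label{eq:gronwall}
e_nS_n\le(1-\gamma)T_n+\frac1{24\mu}\le(1-\gamma)(T_n+a),\qquad0\le n\le N .
\end{equation}

Let $R$ be the continuous piecewise linear function on $[0,S_N]$ with $R(0)=a$ and slope $e_n$ on $(S_{n-1},S_n)$, where $S_{-1}=0$. Then $R(S_n)=T_n+a$. On each of these intervals, $\sigma R'(\sigma)-(1-\gamma)R(\sigma)$ is increasing, and it is nonpositive at the right end by \eqref{eq:gronwall}. Hence $R(\sigma)\sigma^{\gamma-1}$ is nonincreasing.

Set $\sigma_0=a/(\gamma e_0)$. If $\sigma_0\le S_N$, then $R(\sigma_0)\le(1+\gamma)e_0\sigma_0$, and so
\[
e_N\le(1-\gamma)\frac{R(S_N)}{S_N}
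\le(1-\gamma)\frac{R(\sigma_0)}{\sigma_0}\Big(\frac{\sigma_0}{S_N}\Big)^\gamma
\le e_0\Big(\frac{\sigma_0}{S_N}\Big)^\gamma .
\]
If $\sigma_0>S_N$, the final bound follows from $e_N\le e_0$. It remains to note that $\sigma_0/S_N\le c/(\gamma\mu N^2)$ by \eqref{eq:S}.
\end{proof}

Part (i) does not involve $\mu$. It is of order $N^{-2}$, whereas steepest descent only guarantees order $N^{-1}$ for the squared gradient. Part (ii) gives a linear rate after restarting. As with restarted conjugate gradients \cite{Cohen}, this rate passes to nonquadratic energies by comparison with the quadratic model.

\begin{corollary}[Local convergence rate]\label{cor:local}
Let $E\in C^2$ have bounded sublevel sets; it need not be convex. Let $u^*$ be a critical point with $0\prec\mu I\preceq\nabla^2E(u^*)\preceq LI$ and $r=L/c<4$. Restart Algorithm~\ref{alg}, by resetting $p^n=0$, every $N=\lceil2\sqrt{\kappa/(\gamma r)}\,\rceil$ iterations. If $u^*$ is a cluster point of the iterates, then $u^n\to u^*$ and
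\begin{equation}\label{eq:local}
E(u^{(k+1)N})-E(u^*)\le3^{-\gamma}\big(E(u^{kN})-E(u^*)\big)
\end{equation}
for all large $k$. Under Assumption~\ref{as:q}, \eqref{eq:local} holds for every $u^0$ and every $k\ge0$.
\end{corollary}
\begin{proof}
For a quadratic, Theorem~\ref{thm:fast}(ii) gives the factor $4^{-\gamma}$. In general, take a closed ball about $u^*$ on which $\nabla^2E\succeq\frac\mu2I$. For small $\eta>0$, its points with $E<E(u^*)+\eta$ form a small neighborhood of $u^*$ that does not meet the boundary sphere. The iterates cannot leave this set, because $E$ decreases along each segment $[u^n,u^{n+1}]$. So it suffices to prove \eqref{eq:local} for one cycle that starts close enough to $u^*$.

Suppose this fails for starting points $u_j^0\to u^*$. Put $A=\nabla^2E(u^*)$, $\rho_j=\|u^0_j-u^*\|$ and $v_j^n=(u_j^n-u^*)/\rho_j$. The $v_j^n$ are bounded by the energy decay, and we may assume $v_j^0\to v^0\ne0$. As $j\to\infty$,
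\[
\rho_j^{-1}\nabla E(u_j^n)=Av_j^n+o(1),\qquad
\rho_j^{-2}\big(E(u_j^n)-E(u^*)\big)=\tfrac12\langle Av_j^n,v_j^n\rangle+o(1).
\]
By the mean value theorem, the step in \eqref{eq:hb} is $\alpha_n=\|g^n\|^2/\langle\nabla^2E(\zeta)D,D\rangle$, where $D=cp^n-g^n$ and $\zeta\in[u^n,u^{n+1}]$. By induction, $v_j^n$ tends to the iterate $v^n$ for the energy $\frac12\langle Av,v\rangle$, up to $n=N$ or up to the first $n$ with $v^n=0$. In both cases the ratio of final to initial energy error has upper limit at most $4^{-\gamma}$, a contradiction.
\end{proof}

\subsection{Convergence analysis above the critical time step}
When $r>4$, the algorithm can zigzag forever, as steepest descent does \cite{Akaike}. The difficulty is to reach such a zigzag from the prescribed start $u^{-1}=u^0$, even when $r$ is close to $4$. We do this by a shooting argument.

\begin{theorem}\label{thm:slow}
Let $r>4$. There are constants $B>0$ and $\kappa_0>B^2$, depending only on $r$, with the following property. For $\kappa\ge\kappa_0$ and $A=\operatorname{diag}(\mu,L)$, there is $u^0\ne0$ in $\mathbb R^2$ such that
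\[
e_n\ge\Big(\frac{\kappa-B^2}{\kappa+B^2}\Big)^{2n}e_0\qquad\text{for all }n\ge0 .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a scalar recurrence.} Given $Y_0>0$, set $Y_{-1}=-Y_0$ and
\begin{equation}\label{eq:Y}
\tau_n=c\,\frac{Y_{n-1}+Y_n}{L-\mu Y_{n-1}Y_n},\qquad
Y_{n+1}=\frac{1+\tau_nY_n}{Y_n-\tau_n},\qquad n\ge0 .
\end{equation}
Thus $\tau_0=0$ and $Y_1=1/Y_0$. Suppose that $0\le\tau_n<Y_n<\sqrt\kappa$ for all $n\ge0$. Define
\[
\xi_0=1,\qquad\xi_{n+1}=\xi_n\frac{L-\mu Y_nY_{n+1}}{L+\mu Y_{n+1}^2},\qquad
g^n=\xi_n\big(1,(-1)^nY_n\big),\qquad u^n=A^{-1}g^n,
\]
and $u^{-1}=u^0$. Substitution gives
\[
cp^n=\xi_n\tau_n\big(-Y_n,(-1)^n\big),\qquad
cp^n-g^n=\xi_n(Y_n-\tau_n)\big(-Y_{n+1},(-1)^{n+1}\big).
\]
So $p^{n+1}$ is a positive multiple of $cp^n-g^n$ and is orthogonal to $g^{n+1}$. Hence $\{u^n\}$ is the sequence generated by Algorithm~\ref{alg}. If moreover $Y_0\le Y_n\le B$ for all $n\ge0$, then
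\[
\frac{\xi_{n+1}}{\xi_n}\ge\frac{\kappa-B^2}{\kappa+B^2},\qquad
e_n=\frac{\xi_n^2}2\Big(\frac1\mu+\frac{Y_n^2}L\Big)\ge\xi_n^2e_0 ,
\]
and the theorem follows. We shall find such a solution of \eqref{eq:Y} that is nondecreasing.

\emph{Step 2: contraction of the increments.} Since $r>4$, we can choose $\eta>0$ so small that $r(1-\eta)>2$ and
\[
\theta:=\frac{1+\eta}{1-\eta}\cdot\frac2{r(1-\eta)-2}<1 .
\]
Set
\[
B=3(1-\theta)^{-3/2},\qquad \kappa_0=B^2/\eta,\qquad
\mathcal I=\big[\tfrac12\sqrt{1-\theta},\,2\big],\qquad \Delta_n=Y_{n+1}-Y_{n-1}.
\]
For $Y_0\in\mathcal I$ we have $0<\Delta_0=Y_0+1/Y_0\le(1-\theta)B$. We claim that for $n\ge0$,
\begin{equation}\label{eq:claim}
Y_0\le\dots\le Y_{n+1}\quad\Longrightarrow\quad
0<\tau_{n+1}<Y_{n+1}\le B,\quad0<\Delta_{n+1}\le\theta\Delta_n .
\end{equation}
Arguing by induction, we first get $Y_n+Y_{n+1}=\sum_{j=0}^n\Delta_j\le B$. As $\mu B^2\le\eta L$, it follows that
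\[
0<\tau_{n+1}\le\frac{2Y_{n+1}}{r(1-\eta)}<Y_{n+1},
\]
so $Y_{n+2}$ is defined and positive. The second equation in \eqref{eq:Y} is equivalent to $\tau_n=(Y_nY_{n+1}-1)/(Y_n+Y_{n+1})$. Computing $\tau_{n+1}-\tau_n$ from this formula, and again from the first equation, we find
\[
\frac{Y_{n+1}-\tau_{n+1}}{Y_n+Y_{n+1}}\,\Delta_{n+1}
=\frac{c\,(L+\mu Y_n^2)}{(L-\mu Y_nY_{n+1})(L-\mu Y_nY_{n-1})}\,\Delta_n .
\]
The coefficient on the left is at least $\frac12-\frac1{r(1-\eta)}$. The coefficient on the right is positive and at most $\frac{1+\eta}{r(1-\eta)^2}$. This proves \eqref{eq:claim}.

\emph{Step 3: shooting.} For $Y_0\in\mathcal I$, let $\nu(Y_0)$ be the first $n\ge0$ with $Y_{n+1}<Y_n$. Suppose that $\nu$ is finite on all of $\mathcal I$. If $Y_{j+1}=Y_j$ for some $0\le j<\nu$, then two applications of \eqref{eq:claim} give
\[
Y_{j+2}-Y_{j+1}=\Delta_{j+1}>0,\qquad Y_{j+3}-Y_{j+2}=\Delta_{j+2}-\Delta_{j+1}<0 ,
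\]
and so $j=\nu-2$. The values $Y_1,\dots,Y_{\nu+1}$ depend continuously on $Y_0$ near the given point, since no denominator in \eqref{eq:Y} vanishes there. At nearby points the first decrease therefore occurs at $\nu$ or at $\nu-2$. Thus the parity of $\nu$ is locally constant, and hence constant on $\mathcal I$.

At the right end of $\mathcal I$ we have $\nu=0$. At the left end, $Y_0<Y_1$ and
\[
Y_2\le Y_0+\theta(Y_0+Y_1)\le(2Y_0^2+\theta)Y_1<Y_1,
\]
so $\nu=1$. This contradiction shows that some $Y_0\in\mathcal I$ generates a nondecreasing sequence. By \eqref{eq:claim}, it meets the requirements of Step~1.
\end{proof}

\begin{corollary}[Sharp transition]\label{cor:sharp}
Fix $L$, $\delta t$, $s$ and $\varepsilon\in(0,1)$. Let $\mathcal N(\kappa)$ be the least $N$ such that Algorithm~\ref{alg} achieves $e_N\le\varepsilon e_0$ in every dimension, for every $A$ with spectrum in $[L/\kappa,L]$, and for every $u^0$. As $\kappa\to\infty$,
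\[
\mathcal N(\kappa)=\Theta(\sqrt\kappa)\quad\text{if }L<4c,\qquad
\mathcal N(\kappa)=\Theta(\kappa)\quad\text{if }L>4c .
\]
For $s=0$, the critical time step is $\delta t=8/(3L)$.
\end{corollary}
\begin{proof}
For $L<4c$, combine Theorem~\ref{thm:fast}(ii) with \eqref{eq:krylov}, which applies to $u^N$ by \eqref{eq:hb}. For $L>4c$, combine Proposition~\ref{prop:decay} with Theorem~\ref{thm:slow}.
\end{proof}

\subsection{Convergence analysis for small time steps}
The bounds of Theorem~\ref{thm:fast} deteriorate as $\delta t\to0$. The next theorem covers this regime, with absolute constants and no restarts.

\begin{theorem}\label{thm:small}
Under Assumption~\ref{as:q},
\[
e_N\le2^{-\lfloor N/(18\sqrt\kappa)\rfloor}e_0\qquad\text{for all }N\le\frac c{2L}.
\]
In particular, this holds whenever $N\delta t\le1/(3L)$.
\end{theorem}
\begin{proof}
We may assume $N\ge18$, so that $r\le1/(2N)\le1/36$. We first show that for $0\le n\le N$,
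\begin{equation}\label{eq:alt}
|\omega_n-1|\le2nr^2\le r\quad(n\text{ even}),\qquad\omega_n\le4r\quad(n\text{ odd}).
\end{equation}
This holds for $n=0$. For even $n$ the induction step is \eqref{eq:two}. For odd $n$, \eqref{eq:one} gives
\[
\omega_n\le r+\sqrt{r(1+r)\omega_n}\le r+\tfrac12r(1+r)+\tfrac12\omega_n ,
\]
and hence $\omega_n\le4r$.

Next put $J_n=-\langle P^n,u^n\rangle$ and $W_n=2e_n\|P^n\|^2$. For conjugate gradients the corresponding quantities are equal \cite{HS}. Here $J_0=W_0=0$, and \eqref{eq:decay} and \eqref{eq:P} give
\begin{align*}
J_{n+1}-J_n&=2w_ne_n-cw_{n+1}\|p^{n+1}\|^2,\\
W_{n+1}-W_n&=2e_nw_n\omega_n-b_{n+1}\|P^{n+1}\|^2=\omega_n(J_{n+1}-J_n).
\end{align*}
The first line is a difference of two numbers in $[0,\omega_n/\mu]$. By \eqref{eq:alt}, for $n\le N$,
\[
\mu(W_n-J_n)\le\sum_{j<n}|\omega_j-1|\,\omega_j\le4Nr\le2 .
\]
The Cauchy--Schwarz inequality gives $\mu J_n\le\sqrt{\mu W_n}$. Therefore $\mu W_n\le4$, that is,
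\begin{equation}\label{eq:W}
e_n\|P^n\|^2\le2/\mu .
\end{equation}

For even $j<N$, \eqref{eq:P} and \eqref{eq:alt} give
\[
\|g^{j+1}\|^2=\frac{\omega_{j+1}}{\omega_j}\,cb_{j+1}\le\frac{4L}{1-r}\,b_{j+1}.
\]
Hence $\|g^j\|\le\|g^{j+1}\|+\|Ap^{j+1}\|\le3.1\sqrt{Lb_{j+1}}$, and
\[
w_j\omega_j=\frac{\omega_j^2}{\|g^j\|^2}\ge\frac1{16Lb_{j+1}} .
\]
Let $k=\lceil8\sqrt\kappa\,\rceil$ and $2k\le n\le N$. Summing over the $k$ even indices in $[n-2k,n)$ and applying the Cauchy--Schwarz inequality, we obtain
\[
\|P^n\|^2\ge\frac{k^2}{32L(e_{n-2k}-e_n)}\ge\frac2{\mu(e_{n-2k}-e_n)} .
\]
With \eqref{eq:W}, this gives $e_n\le\frac12e_{n-2k}$. Since $2k\le18\sqrt\kappa$, the theorem follows.
\end{proof}

\section{Preconditioners and the conjugate gradient limit}\label{sec:limit}
\subsection{The limit of vanishing time step}
We return to the scheme \eqref{eq:scheme} with a general splitting and either value of $\chi$. The operator $M$ may depend on $\delta t$, and we assume that $M\to M_0$ as $\delta t\to0$. Define
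\[
G(u,p)=\nabla H(u+\tfrac13p)+2f(u)-f(u-p)+(\tfrac13-\chi)M_0p ,
\]
so that $G(u,0)=\nabla E(u)$.

The limiting method starts from $x^0=u^0$ and $z^0=-\nabla E(x^0)$. It takes $x^{k+1}$ to be the minimizer of $E$ on $x^k+\mathbb R_+z^k$. For $k\ge1$, with $q^k=x^k-x^{k-1}$, its direction is
\begin{equation}\label{eq:limit}
z^k=-\nabla E(x^k)+\beta_kq^k,\qquad
\beta_k=\frac{\max\{0,\langle\nabla E(x^k),G(x^k,q^k)\rangle\}}{\langle\nabla^2E(x^k)q^k,q^k\rangle}.
\end{equation}
If $\nabla E(x^k)=0$, the sequence stays at $x^k$.

\begin{theorem}\label{thm:limit}
Let $E\in C^2$ satisfy $\nabla^2E\succeq\mu I$ with $\mu>0$. Let $\{u^n\}$ be generated by \eqref{eq:scheme} and \eqref{eq:search} from a fixed $u^0$. Then, for every $k\ge1$,
\[
\lim_{\delta t\to0}u^{2k-1}=\lim_{\delta t\to0}u^{2k}=x^k .
\]
\end{theorem}
\begin{proof}
Put $h=\delta t/2$. The first equation in \eqref{eq:scheme} reads
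\[
d^n=\tfrac13p^n-h\Gamma_n(d^n),\qquad
\Gamma_n(d)=\nabla H(u^n+d)+M(d-\chi p^n)+2f(u^n)-f(u^{n-1}).
\]
The map $\Gamma_n$ is monotone, so $\|d^n-\frac13p^n\|\le h\|\Gamma_n(\frac13p^n)\|$. Thus, whenever $(u^n,p^n)\to(u,p)$ as $h\to0$,
\begin{equation}\label{eq:expand}
d^n=\tfrac13p^n-hG(u,p)+o(h).
\end{equation}
The energy never increases. So once one iterate tends to the minimizer, all later ones do, and we need only consider indices $k$ with $\nabla E(x^k)\ne0$.

We prove by induction that $u^{2k}\to x^k$ and $d^{2k}/h\to z^k$. For $k=0$ this is \eqref{eq:expand}. Assume it for $k-1$. Since
$\langle\nabla E(x^{k-1}),z^{k-1}\rangle=-\|\nabla E(x^{k-1})\|^2<0$,
the line search along $d^{2k-2}/h$ has an interior minimizer for small $h$. By strong convexity this minimizer depends continuously on the base point and the direction. Hence, with $n=2k-1$,
\[
u^n\to x^k,\qquad p^n\to q^k\ne0,\qquad\langle g^n,p^n\rangle=0 .
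\]
Now \eqref{eq:expand} gives $d^n\to\frac13q^k$ and
\[
\langle g^n,d^n\rangle=-h\langle\nabla E(x^k),G(x^k,q^k)\rangle+o(h).
\]
By the mean value theorem, there is $\zeta\in[u^n,u^{n+1}]$ with
\[
1+\lambda_n=\frac{\max\{0,-\langle g^n,d^n\rangle\}}{\langle\nabla^2E(\zeta)d^n,d^n\rangle}.
\]
This is $O(h)$, so both $\zeta$ and $u^{2k}$ tend to $x^k$. It follows that $(1+\lambda_n)/h\to9\beta_k$ and $p^{2k}/h\to3\beta_kq^k$. A last application of \eqref{eq:expand} gives
\[
d^{2k}/h\to\beta_kq^k-G(x^k,0)=z^k .\qedhere
\]
\end{proof}

\begin{remark}
The proof explains why each point is visited twice. After a long step, the BDF2 direction is almost the direction just searched, so the next step has length $O(\delta t)$. That length records the curvature of $E$ along the old direction. The following BDF2 step divides it by $\delta t$ and turns it into the coefficient $\beta_k$.
\end{remark}

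\subsection{The preconditioners that give conjugate gradients}

\begin{proposition}\label{prop:cg}
Let $H$ and $F$ be quadratic, and let Assumption~\ref{as:q} hold with $A$ not a multiple of $I$. The iterates of \eqref{eq:limit} coincide with those of \eqref{eq:cg} for every $u^0$ if and only if
\[
C=\tfrac13\nabla^2H+\nabla^2F+(\tfrac13-\chi)M_0
\]
is a multiple of $I$.
\end{proposition}
\begin{proof}
Here $G(u,p)=\nabla E(u)+Cp$. If $C$ is a multiple of $I$, the numerator of $\beta_k$ is $\|\nabla E(x^k)\|^2$, because $\nabla E(x^k)\perp q^k$. Writing $q^k=tz^{k-1}$, we have
\[
\langle Aq^k,q^k\rangle=-\langle\nabla E(x^{k-1}),q^k\rangle=t\|\nabla E(x^{k-1})\|^2 .
\]
So \eqref{eq:limit} reduces to \eqref{eq:cg}.

Conversely, suppose that the two methods always produce the same $x^2$. Let $v=\nabla E(x^0)\ne0$. Then $q^1=-tv$ and $\nabla E(x^1)=v-tAv$, where $t=\|v\|^2/\langle Av,v\rangle$. If $\nabla E(x^1)\ne0$, this vector and $q^1$ are linearly independent, so the two methods use the same coefficient of $q^1$. Hence $\langle v-tAv,Cv\rangle=0$, and this also holds if $\nabla E(x^1)=0$. We obtain the polynomial identity
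\[
\langle Av,v\rangle\langle Cv,v\rangle=\|v\|^2\langle Av,Cv\rangle,\qquad v\in X .
\]
Since $\dim X\ge2$, the polynomial $\|v\|^2$ is irreducible over $\mathbb R$. It does not divide $\langle Av,v\rangle$, so it divides $\langle Cv,v\rangle$. As $C$ is self-adjoint, it is a multiple of $I$.
\end{proof}

\begin{remark}
For Algorithm~\ref{alg} we have $C=(\frac m3-s)I$, so its limit on quadratics is the conjugate gradient method. For the same splitting, exact subproblem solves have $M_0=0$. So does the symmetric Gauss--Seidel preconditioner, for which $M=O(\delta t)$ \cite[Section 4.1]{SSS}. These two choices, and FlowBBApe with any preconditioner, give $C=\frac13(A-2sI)$, and their limit is a different method.
\end{remark}

\section{Conclusion}\label{sec:end}
With an exact line search and one Richardson sweep, the time step of the boosted second-order scheme determines its complexity class on quadratic energies. Above the critical step the scheme has the worst-case order of steepest descent. Below it the scheme has the optimal order, and as $\delta t\to0$ it becomes the conjugate gradient method at half speed. Thus, in this setting, boosting a second-order step gains an unbounded factor over boosting a first-order one.

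Several questions are left open. The critical case $L=4c$ is not decided. For a fixed time step and no restarts, the accelerated bound in Theorem~\ref{thm:fast}(ii) depends polynomially on the tolerance, and we do not know whether the rate of Theorem~\ref{thm:small} persists beyond $c/(2L)$ iterations. For nonquadratic energies our rate is only local. Finally, the complexity results do not cover nonsmooth $H$, capped Armijo searches, or the other preconditioners of Section~\ref{sec:limit}.

\begin{thebibliography}{99}
\bibitem{AKT} H. Abbaszadehpeivasti, E. de Klerk, and A. Taylor. On the convergence rate of the boosted difference-of-convex algorithm (DCA). arXiv:2510.16569.
\bibitem{Akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11, 1959.
\bibitem{AFV} F. J. Arag\'on Artacho, R. M. T. Fleming, and P. T. Vuong. Accelerating the DC algorithm for smooth functions. \emph{Math. Program.}, 169, 2018.
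\bibitem{ARW} U. M. Ascher, S. J. Ruuth, and B. T. R. Wetton. Implicit-explicit methods for time-dependent partial differential equations. \emph{SIAM J. Numer. Anal.}, 32, 1995.
\bibitem{BK} A. Bhaya and E. Kaszkurewicz. Steepest descent with momentum for quadratic functions is a version of the conjugate gradient method. \emph{Neural Networks}, 17, 2004.
\bibitem{Cohen} A. I. Cohen. Rate of convergence of several conjugate gradient algorithms. \emph{SIAM J. Numer. Anal.}, 9, 1972.
\bibitem{Eyre} D. J. Eyre. Unconditionally gradient stable time marching the Cahn--Hilliard equation. \emph{MRS Proceedings}, 529, 1998.
\bibitem{FM} M. Fukushima and H. Mine. A generalized proximal point algorithm for certain non-convex minimization problems. \emph{Internat. J. Systems Sci.}, 12, 1981.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut. Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes. arXiv:2210.06367.
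\bibitem{Greenbaum} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33, 1979.
\bibitem{HS} M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{MC} A. Miele and J. W. Cantrell. Study on a memory gradient method for the minimization of functions. \emph{J. Optim. Theory Appl.}, 3, 1969.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4, 1964.
\bibitem{SSS} X. Shen, Z. Shang, and H. Sun. A boosted second-order convex splitting algorithm based on gradient flows. arXiv:2411.07661.
\end{thebibliography}
\end{document}
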